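\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approaching the Gilbert--Varshamov Bound with Efficient Decoding for Permutation Codes of Linear Cayley Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cayley distance counts the transpositions needed to turn one permutation into another. For fixed $0<\delta<1$, the Gilbert--Varshamov bound gives codes in $\cS_n$ with Cayley distance $\delta n$ and the optimal rate $1-\delta$, but it gives no efficient decoder. Passing through the Hamming metric guarantees only rate $1-2\delta$. We give three constructions with polynomial-time encoding and polynomial-time decoding from $\delta n/2$ adversarial transpositions. The first has rate $1-\delta-\eps$ for every $\delta$. It uses a random table of polynomial size and a randomized encoder, which succeeds with high probability on every message. The second reaches the same rate for $\delta<1/4$ with no randomness, and protects all but an $n^{-\Omega(n)}$ fraction of the messages. The third uses no randomness and protects every message. Its rate is $1-\frac{\pi^2}{6}\delta-\eps$ for $\delta\le 1/2$, and is positive for every $\delta<1$.
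\end{abstract}

\section{Introduction}

Codes whose words are permutations go back to Slepian~\cite{slepian}, and rank modulation for flash memories~\cite{jiang} renewed the interest in them. Each kind of error leads to a metric on $\cS_n$. Exchanges of neighbouring entries give the Kendall $\tau$-metric, moves of a single entry give the Ulam metric, and exchanges of two arbitrary entries give the Cayley metric. In the Kendall $\tau$-metric, the optimal rate was found by Barg and Mazumdar~\cite{barg}, and constructions attaining it appear in~\cite{mbz}. In the Ulam metric, the optimal rate was found by Farnoud, Skachek and Milenkovic~\cite{fsm}. Goldenberg, Habib and Karthik~\cite{ghk} gave explicit Ulam codes of positive rate and relative distance close to $1$.

This paper concerns the Cayley metric. Let $C(n,d)$ be the largest size of a code in $\cS_n$ with minimum Cayley distance at least $d$. For fixed $d$, Nguyen~\cite{nguyen} improved the Gilbert--Varshamov (GV) bound on $C(n,d)$ by a factor $\log n$. Spectral upper bounds are studied in~\cite{abiad}, and codes whose redundancy is optimal up to a constant factor are known for the more general block errors~\cite{yang}. A transposition changes two entries, so the Cayley distance lies between half the Hamming distance and the Hamming distance~\cite[Eq.~(2)]{fsm}. At distance $\delta n$, this comparison guarantees rate $1-2\delta$, and nothing when $\delta\ge1/2$. The comparison with the Ulam metric loses the same factor $2$. The GV bound has no such loss and gives the optimal rate $1-\delta$. However, its codes, like those of~\cite{nguyen}, are independent sets in a graph on $n!$ vertices, and come with no efficient encoder or decoder.

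Our goal is to reach this rate with efficient algorithms. For fixed $\delta$ and $\eps$, we correct $\delta n/2$ transpositions in polynomial time in the following three senses.
\begin{center}
\begin{tabular}{l|l|l|l|l}
 & Range & Rate & Randomness & Messages protected\\ \hline
Theorem~\ref{thm:random} & $\delta<1$ & $1-\delta-\eps$ & table and encoder & each, with high probability\\
Theorem~\ref{thm:most} & $\delta<1/4$ & $1-\delta-\eps$ & none & all but an $n^{-\Omega(n)}$ fraction\\
Theorem~\ref{thm:all} & $\delta<1$ & $R(\delta)-\eps$ & none & all
\end{tabular}
\end{center}
Here $R(\delta)>\max(0,1-2\delta)$ is defined in~\eqref{eq:R}. In every case the errors may be chosen after the codeword is seen. We know of no earlier efficiently decodable Cayley codes of rate above $1-2\delta$, and of no earlier explicit Cayley codes of positive rate with $\delta\ge1/2$. We do not obtain rate $1-\delta$ with a deterministic encoder that protects every message, and we do not improve the bounds for fixed $d$.

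Section~\ref{sec:results} fixes the notation and states the results. Section~\ref{sec:tools} bounds the Cayley distance in terms of circuits of words and describes the construction shared by all three theorems. Section~\ref{sec:proofs} contains their proofs.

\section{Basic Notation and Statement of Results}\label{sec:results}

We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. Logarithms are to base $2$. The Cayley distance $d_C(\pi,\sigma)$ of $\pi,\sigma\in\cS_n$ is the least number of transpositions whose product is $\pi^{-1}\sigma$. By Cayley's formula~\cite[p.~118]{diaconis}, it equals $n$ minus the number of cycles of $\pi^{-1}\sigma$. A code $\cC\subseteq\cS_n$ has rate $\log|\cC|/\log n!$.

The number of permutations of a $u$-set with $r$ cycles is the coefficient of $X^r$ in $X(X+1)\cdots(X+u-1)$. It is therefore at most
\begin{equation}\label{eq:stirling}
\binom{u-1}{u-r}u^{u-r}.
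\end{equation}
This gives the following form of the GV and Singleton bounds.

\begin{proposition}\label{prop:gv}
For $0\le d<n$, we have $n!/(2^nn^d)\le C(n,d+1)\le n^{n-d}$.
\end{proposition}
\begin{IEEEproof}
By~\eqref{eq:stirling}, a ball of radius $d$ has at most $2^nn^d$ elements, so a greedy choice gives the lower bound. Two permutations with the same first $n-d$ entries are within distance $d$, which gives the upper bound.
\end{IEEEproof}

Thus the optimal rate at distance $\delta n$ is $1-\delta+o(1)$. From now on $\delta$ and $\eps$ are constants and $n$ is sufficiently large. Implied constants and the degrees of polynomial running times may depend on all fixed parameters.

\begin{definition}
A decoder $\Dec$ \emph{recovers $m$ around} $\pi\in\cS_n$ if $\Dec(\tau)=m$ for every $\tau\in\cS_n$ with $d_C(\pi,\tau)\le\delta n/2$.
\end{definition}

Our first result covers every relative distance.

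\begin{theorem}\label{thm:random}
Fix $0<\delta<1$, $\eps>0$ and $A\ge1$. For some $K\ge(1-\delta-\eps)n\log n$, there are a randomized encoder $\Enc:\{0,1\}^K\to\cS_n$ and a deterministic decoder $\Dec$ that run in polynomial time, given a table of $n^{O(1)}$ bits. With probability $1-e^{-\Omega(n^2)}$, a uniformly random table has the following property.

There is a code $\cC\subseteq\cS_n$ of size at least $2^K$ and minimum Cayley distance greater than $\delta n$ such that, for every message $m$, with probability at least $1-n^{-A}$ over the encoder's coins, $\Enc(m)\in\cC$ and $\Dec$ recovers $m$ around $\Enc(m)$.
\end{theorem}

At high rate, all randomness can be removed if we give up a very small fraction of the messages.

\begin{theorem}\label{thm:most}
Fix $0<\delta<1/4$ and $\eps>0$. For some $K\ge(1-\delta-\eps)n\log n$, there are deterministic polynomial-time algorithms $\Enc:\{0,1\}^K\to\cS_n$ and $\Dec$ such that all but an $n^{-\Omega(n)}$ fraction of the messages $m$ satisfy
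\begin{equation}\label{eq:protected}
d_C(\Enc(m),\Enc(m'))>\delta n\ \text{ for all } m'\ne m,
\quad\text{and $\Dec$ recovers $m$ around $\Enc(m)$.}
\end{equation}
\end{theorem}

Our last result has neither randomness nor exceptions. Put
\begin{equation}\label{eq:R}
R(\delta)=\sum_{j\ge1}\left(\frac1{j(j+1)}-\frac{\delta}{j^2}\right)_+ .
\end{equation}
The $j$-th term is positive exactly when $\delta<j/(j+1)$. Hence $R(\delta)>0$ for all $\delta<1$, and $R(\delta)=1-\frac{\pi^2}{6}\delta$ for $\delta\le1/2$.

\begin{theorem}\label{thm:all}
Fix $0<\delta<1$ and $\eps>0$. For some $K\ge(R(\delta)-\eps)n\log n$, there are deterministic polynomial-time algorithms $\Enc:\{0,1\}^K\to\cS_n$ and $\Dec$ such that every message $m$ satisfies~\eqref{eq:protected}.
\end{theorem}

\section{From Words to Permutations}\label{sec:tools}

\subsection{List decoding in the Hamming metric}

We use the following properties of folded Reed--Solomon codes. The algorithm is from~\cite{gr,gw}, and the constant list size is from~\cite[Theorem~3.1]{krsw}.

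\begin{proposition}\label{prop:frs}
For all $\ell\ge1$ and $\theta>0$ there are integers $f_0,L$ such that the following holds. Let $f\ge f_0$ and let $q>fN$ be a prime power. The $f$-folded Reed--Solomon code of dimension $k\le fN$ is an explicit $\F_q$-linear code in $(\F_q^f)^N$ of rate $R=k/(fN)$. Distinct codewords agree in fewer than $RN$ coordinates. Given sets $Y_1,\dots,Y_N\subseteq\F_q^f$ of size at most $\ell$, at most $L$ codewords $c$ have $c_i\in Y_i$ for at least $(R+\theta)N$ indices $i$. These codewords can be found deterministically in time $q^{O_{\ell,\theta}(1)}$.
\end{proposition}

The next lemma is the alphabet reduction of Guruswami and Rudra~\cite{gr}, which uses the method of~\cite{ael}. We give the argument because we need every large length, as well as the minimum distance.

\begin{lemma}\label{lem:hamming}
Fix $\rho,\gamma,x>0$. For large $n$ and every integer $b$ with $x\log n\le b\le\log n$, there is an $\F_2$-linear code $\cH\subseteq(\F_2^b)^n$ of dimension at least $(1-\rho-\gamma)bn$ in which distinct codewords differ in more than $\rho n$ coordinates. In deterministic polynomial time one can encode $\cH$, and list all codewords within Hamming distance $\rho n$ of a given word.
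\end{lemma}
\begin{IEEEproof}
If $\rho+\gamma\ge1$, take $\cH=\{0\}$. Otherwise put $\theta=\gamma/8$. Proposition~\ref{prop:frs} for $(1,\theta)$ gives a folding threshold $f_1$ and a list size $L_1$. For $(L_1,\theta)$ it gives a threshold $f_2$, which we take to be at least $1/\theta$. Fix an integer $h\ge f_2/(\theta x)$ and an even integer $D\ge18h/\theta^3$.

By~\cite{alon}, we can construct a $D$-regular graph on $[n]$ whose nontrivial eigenvalues have absolute value at most $3\sqrt D$. Form $N=\lfloor n/h\rfloor$ disjoint groups of $h$ vertices. A \emph{slot} is an ordered pair $(v,i)$ of adjacent vertices, and it belongs to the group of $v$, if there is one. Let $Z\subseteq[n]$ with $|Z|\le\rho n$. The eigenvalue bound gives $\sum_v(\deg_Z(v)-D|Z|/n)^2\le9Dn$. So at most $9n/(\theta^2D)\le\theta N$ vertices have more than $(\rho+\theta)D$ neighbours in $Z$. Consequently, in all but $\theta N$ groups, at most a $\rho+\theta$ fraction of the slots $(v,i)$ have $i\in Z$.

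The inner code is the $f_1$-folded code of length $hD$ over the field of size $2^{\lfloor b/(Df_1)\rfloor}$, with the largest rate not exceeding $1-\rho-2\theta$. This rate is at least $1-\rho-3\theta\ge5\theta$. Its messages have $B\ge(1-\rho-3\theta-o(1))hb$ bits, and $4f_2\log n\le B\le h\log n$. The outer code has length $N$, field size $2^a$ with $a=2\lceil\log n\rceil$, folding $\lfloor B/a\rfloor\ge f_2$, and the largest rate not exceeding $1-2\theta$.

Encode each outer symbol by the inner code and write the result on the slots of one group. Coordinate $i$ of the final word collects the slots $(v,i)$. Unused bits are set to zero. The dimension is at least $(1-3\theta)(1-\theta)NB\ge(1-\rho-\gamma)bn$.

After at most $\rho n$ errors, all but $\theta N$ inner words have relative error at most $\rho+\theta$. Exhaustive search gives at most $L_1$ candidates in each group, and Proposition~\ref{prop:frs} for the outer code finishes the list decoding. In the same way, two codewords within distance $\rho n$ have equal inner words in all but $\theta N$ groups. Their outer words then coincide.
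\end{IEEEproof}

\subsection{Circuits and the Cayley distance}

\begin{definition}
Let $w,w'$ be words of length $n$ and let $T=\{i:w_i\ne w'_i\}$. A \emph{circuit} of $(w,w')$ is a cyclic sequence $i_1,\dots,i_\ell$ of distinct elements of $T$ with $w'_{i_r}=w_{i_{r+1}}$ for all $r$, where $i_{\ell+1}=i_1$. If $\nu$ is the largest number of disjoint circuits, the \emph{gap} of the two words is $g(w,w')=|T|-\nu$.
\end{definition}

Circuits have length at least $2$, so $g(w,w')\ge|T|/2$. For words with the same composition, the gap is the interchange distance studied in~\cite{amir}.

Let $\Sigma$ be an alphabet of size $Q\le n$, and fix a labelling $\lambda:[n]\to\Sigma$ that uses every label at least $\lfloor n/Q\rfloor$ times. We turn $w\in\Sigma^n$ into a permutation $\Pi(w)$ as follows. For $i=1,\dots,n$ in turn, give position $i$ the smallest unused value with label $w_i$, if there is one. The remaining positions are called \emph{defective}, and they receive the remaining values in increasing order. Their number is at most the \emph{excess}
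\[
\ex(w)=\sum_{a\in\Sigma}\bigl(|\{i:w_i=a\}|-\lfloor n/Q\rfloor\bigr)_+ .
\]

\begin{lemma}\label{lem:gap}
For all $w,w'\in\Sigma^n$, we have $d_C(\Pi(w),\Pi(w'))\ge g(w,w')-\ex(w)-\ex(w')$.
\end{lemma}
\begin{IEEEproof}
Let $\pi=\Pi(w)$ and $\sigma=\Pi(w')$. By Cayley's formula, $d_C(\pi,\sigma)$ is the sum of $|Z|-1$ over the cycles $Z$ of $\pi^{-1}\sigma$. This is at least $|T|$ minus the number of cycles that meet $T$. At most $\ex(w)+\ex(w')$ cycles contain a position that is defective for $w$ or $w'$. In any other cycle, consecutive positions $i,j$ satisfy $\sigma(i)=\pi(j)$, and hence $w'_i=w_j$. This relation survives the deletion of the positions outside $T$. So each such cycle that meets $T$ contains a circuit, and there are at most $\nu$ of them.
\end{IEEEproof}

\subsection{The common construction}

Let $0<\eta<(1-\delta)/10$ be a constant, to be chosen later, and put $\delta_0=\delta+2\eta$. Take a prime $p\in[n^\eta,2n^\eta]$ and set
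\[
b=\lfloor(1-3\eta)\log n\rfloor,\qquad q=2^b,\qquad
\Sigma=\F_p\times\F_p\times\F_q,\qquad Q=|\Sigma|\le4n^{1-\eta}.
\]
We identify $\F_q$ with $\F_2^b$ as a vector space. Assign to each position $i$ a pair $(u_i,v_i)\in\F_p^2$, using every pair $\lfloor n/p^2\rfloor$ or $\lceil n/p^2\rceil$ times. The construction has three ingredients.
\begin{itemize}
\item \emph{Layers.} The $b$ bits of a symbol are cut into a constant number of consecutive blocks. Each block carries a code $\cH_j$ from Lemma~\ref{lem:hamming}, with $\gamma=\eta$ and some $\rho=\rho_j\ge\delta_0$. Their product is a code $\cH\subseteq\F_q^n$.
\item \emph{Seeds.} The seed set $S$ consists of polynomials over $\F_p$ of degree less than a constant $k$. By choosing $k$ large, we can give $S$ any prescribed size $n^{O(1)}$.
\item \emph{Table.} For each $s\in S$ and $i\in[n]$ there are elements $\alpha_{s,i}\in\F_q\setminus\{0\}$ and $\beta_{s,i}\in\F_q$.
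\end{itemize}
For $c\in\cH$ and $s\in S$, define $w(c,s)\in\Sigma^n$ by
\[
w(c,s)_i=\bigl(u_i,\ v_i+s(u_i),\ y_i\bigr),\qquad y_i=\alpha_{s,i}c_i+\beta_{s,i},
\]
and let $\pi(c,s)=\Pi(w(c,s))$. We call $(c,s)$ \emph{balanced} if $\ex(w(c,s))\le\eta n$.

\begin{lemma}\label{lem:common}
The following statements hold.
\begin{enumerate}
\item[(a)] Let $(c,s)$ and $(c',s')$ be balanced. If $s\ne s'$, or if $g(w(c,s),w(c',s'))>\delta_0n$, then $d_C(\pi(c,s),\pi(c',s'))>\delta n$.
\item[(b)] Given $\tau\in\cS_n$, all balanced pairs $(c,s)$ with $d_C(\pi(c,s),\tau)\le\delta n/2$ can be listed in deterministic polynomial time.
\item[(c)] If $y_1,\dots,y_n$ are uniform and pairwise independent, then $\mathbb{E}\,\ex(w(c,s))=o(n)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) By Lemma~\ref{lem:gap}, it suffices to show that $s\ne s'$ forces a gap above $\delta_0n$. Let $T_1=\{i:s(u_i)\ne s'(u_i)\}\subseteq T$. Since $s-s'$ has fewer than $k$ roots, $|T_1|=(1-o(1))n$. Along a circuit, $u_i$ has a constant value $u$, so the circuit lies inside $T_1$ or is disjoint from it. Each step adds $s'(u)-s(u)$ to $v_i$. Hence a circuit inside $T_1$ has length divisible by $p$. It follows that $\nu\le|T_1|/p+|T\setminus T_1|$, and the gap is at least $(1-1/p)|T_1|>\delta_0n$.

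(b) Let $\tilde y_i$ be the third component of $\lambda(\tau(i))$. For each $s\in S$, put $\tilde c_i=(\tilde y_i-\beta_{s,i})/\alpha_{s,i}$. If $(c,s)$ is one of the required pairs, then $\tau$ and $\pi(c,s)$ differ in at most $\delta n$ positions. So $\tilde c$ and $c$ differ in at most $(\delta+\eta)n$ positions. List decode every layer of $\tilde c$, form the product of the lists, and test each candidate.

(c) The map $(u,v)\mapsto(u,v+s(u))$ is a bijection. So $w(c,s)$ has the same excess as the word with letters $(u_i,v_i,y_i)$. In that word, the number of occurrences of a given letter has mean and variance at most $n/Q+1$. The expected excess is therefore at most $Q(2+\sqrt{n/Q+1})=O(n^{1-\eta/2})$.
\end{IEEEproof}

A \emph{random entry} $(\alpha,\beta)$ is a uniform element of $\F_q^2$ in which $\alpha=0$ has been replaced by $\alpha=1$. Then $\alpha$ takes each value with probability at most $2/q$. For fixed $z\in\F_q$, the element $\alpha z+\beta$ is uniform and independent of $\alpha$.

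For a constant $J\ge2$, we also use the following \emph{$J$-wise independent table}. Let $E$ be the field of size $2^{2\lceil\log n\rceil}$, and fix distinct $\omega_1,\dots,\omega_n\in E$. Index the seeds by the polynomials $F$ over $E$ of degree less than $J$. Read $(\alpha_{s,i},\beta_{s,i})$ from the first $2b$ bits of $F(\omega_i)$, again replacing $\alpha=0$ by $1$. This table is computable in deterministic polynomial time. When $s$ is uniform, any $J$ positions receive independent random entries.

\section{Proofs of Theorems \ref{thm:random}, \ref{thm:most} and \ref{thm:all}}\label{sec:proofs}

Lemma~\ref{lem:common} supplies the decoder and separates different seeds. It remains to ensure that two words with the same seed have gap above $\delta_0n$. Throughout this section $d=\lfloor\delta_0n\rfloor$, and we may assume that $\eps<1$.

\subsection{Proof of Theorem \ref{thm:random}}

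Randomizing the coordinates of a structured code to reach the GV bound is an idea of Thommesen~\cite{thommesen}. Guruswami and Indyk~\cite{gi} combined it with list decoding for binary codes. Here the randomness is used to destroy circuits.

Choose $\eta\le\eps/11$ and use one layer, with $\rho=\delta+6\eta$. Its dimension is $K\ge(1-\delta-7\eta)bn\ge(1-\delta-\eps)n\log n$. Let $|S|$ be the least power of two that is at least $n^{A+1}$, and fill the table with independent random entries. Call $(c,s)$ \emph{good} if it is balanced and $g(w(c,s),w(c',s))>\delta_0n$ for all $c'\in\cH\setminus\{c\}$.

\begin{lemma}\label{lem:random}
A fixed pair $(c,s)$ fails to be good with probability at most $e^{-\eta^2n/3}$.
\end{lemma}
\begin{IEEEproof}
The $y_i$ are independent and uniform, and changing one of them changes the excess by at most $1$. By Lemma~\ref{lem:common}(c) and the bounded differences inequality~\cite{mcdiarmid}, the pair is unbalanced with probability at most $e^{-\eta^2n/2}$.

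Fix $c'\ne c$, let $T$ be the set where they differ, and let $t=|T|>\rho n$. If the gap is at most $d$, there are $r=t-d$ disjoint circuits. They form a permutation $M$, with $r$ cycles, of some set $U\subseteq T$, and
\[
y_{M(i)}=y_i+\alpha_{s,i}(c'_i-c_i)\qquad(i\in U).
\]
Conditioned on all the $y_i$, each equation prescribes one $\alpha_{s,i}$. So the equations hold with probability at most $(2/q)^{|U|}$. By~\eqref{eq:stirling} and $2n/q\le4n^{3\eta}$, the gap is at most $d$ with probability at most
\[
\sum_{U\subseteq T}2^nn^{|U|-r}(2/q)^{|U|}\le16^n\,n^{3\eta n-t+d}.
\]
For a given $T$, the word $c'$ is determined by any $t-\lfloor\rho n\rfloor$ of its coordinates in $T$. This leaves at most $n^{t-\rho n+1}$ choices. Summing over $T$ and $c'$ gives at most $32^nn^{1-\eta n}$, and the lemma follows.
\end{IEEEproof}

Different seeds use independent entries. So the probability that some $c\in\cH$ fails to be good with $n$ or more seeds is at most
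\[
n^n|S|^ne^{-\eta^2n^2/3}=e^{-\Omega(n^2)}.
\]
Assume that this does not happen, and let $\cC=\{\pi(c,s):(c,s)\text{ is good}\}$. By Lemma~\ref{lem:common}(a), the permutation of a good pair is at distance greater than $\delta n$ from that of every other balanced pair. Thus $\cC$ has the stated size and distance.

The encoder maps $m$ to its codeword $c\in\cH$, picks a uniform seed $s$, and outputs $\pi(c,s)$. The pair is good with probability at least $1-n^{-A}$. In that case, for every $\tau$ within distance $\delta n/2$ of $\pi(c,s)$, it is the only pair listed by Lemma~\ref{lem:common}(b). The decoder reads $m$ from it. This proves Theorem~\ref{thm:random}.

\subsection{Proof of Theorem \ref{thm:most}}

We now take every $\alpha_{s,i}$ equal to $1$ and average over the message instead of the table. The key lemma applies to every linear code of high rate that is close to the Singleton bound.

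\begin{lemma}\label{lem:average}
Let $\delta_0\le1/3$ and $2^a\le n$. Let $\cH'\subseteq(\F_2^a)^n$ be $\F_2$-linear, with minimum distance greater than $\delta_0n$ and dimension at least $(1-\delta_0-\eta)an$. Fix $\beta\in(\F_2^a)^n$. For uniform $c\in\cH'$, the expected number of $c'\in\cH'\setminus\{c\}$ with $g(c+\beta,c'+\beta)\le\delta_0n$ is at most
\[
32^n\,n^{\eta n+1}\,(n/2^a)^{\delta_0n}.
\]
\end{lemma}
\begin{IEEEproof}
Consider such a $c'$, and put $z=c+\beta$ and $e=c'-c\in\cH'$. Let $T$ be the support of $e$ and let $t=|T|$. The distance of $\cH'$ and the bound $g\ge t/2$ give $d<t\le2d$. There are $r=t-d$ disjoint circuits. They form a permutation $M$ of a set $U\subseteq T$, of size $u$ say, and
\begin{equation}\label{eq:step}
z_{M(i)}=z_i+e_i\qquad(i\in U).
\end{equation}
In particular, $e$ sums to zero on every cycle of $M$. Let $P$ contain one position from each cycle. There are at most $4^n$ choices of $P\subseteq U\subseteq T$, and we fix one.

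We first count the pairs $(e,M)$ with the zero-sum property. Since $|T\setminus P|=d$, the restriction $e|_P$ determines $e$. Deleting $P$ from the cycles of $M$ leaves $r$ nonempty directed paths that partition $U\setminus P$. The number of such systems of paths is
\[
\binom{u-r-1}{r-1}\frac{(u-r)!}{r!}\le2^n\frac{(u-r)!}{r!}.
\]
To recover $M$, we must match each path with a position $i\in P$ such that $e_i$ equals the sum of $e$ along the path. If the symbol $v$ occurs $p_v$ times in $e|_P$, there are at most $\prod_vp_v!$ such matchings. On the other hand, exactly $r!/\prod_vp_v!$ words on $P$ have these multiplicities. Summing over all possible $e|_P$ therefore gives
\[
\sum_{e|_P}\prod_vp_v!\le r!\binom{r+2^a-1}{r}\le4^n\,r!.
\]
So there are at most $8^n(u-r)!\le8^nn^{u-r}$ pairs $(e,M)$.

Next, fix $(e,M)$. Equation~\eqref{eq:step} leaves at most $2^{ar}$ possibilities for $c|_U$. We have $u\le2d\le n-d$, and any $n-d$ coordinates determine a codeword. So each possibility extends to at most $2^{a(n-d-u)}$ codewords. Thus~\eqref{eq:step} holds with probability at most
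\[
2^{a(r+n-d-u)}/|\cH'|\le2^{-a(u-r)}n^{\eta n+1}.
\]
Multiplying the bounds and using $u-r\le d$ completes the proof.
\end{IEEEproof}

We remove the remaining close pairs with a short keyed hash, as is done for lists in~\cite{langberg,gs}. Put $\xi=\eps/2$. Since $\delta<1/4$, we have $(1-2\delta)/2>\delta$. We may therefore choose $\eta\le\eps/14$ so small that $\delta_0<1/4$ and
\begin{equation}\label{eq:quarter}
\tfrac12(1-2\delta_0-\eta)\xi>\eta+(\xi+3\eta)\delta_0 .
\end{equation}
Use two layers. The first has $\lfloor\xi\log n\rfloor$ bits and $\rho_1=2\delta_0$. The second has the remaining $a$ bits and $\rho_2=\delta_0$. Let $K_1,K_2$ be their dimensions, and let $H=\lfloor K_1/2\rfloor$. Take the $\beta_{s,i}$ from the $2$-wise independent table.

Cut $x\in\{0,1\}^{K_2}$ into $O(1)$ elements $x_0,x_1,\dots$ of $\F_{2^H}$, and put $h_\kappa(x)=\sum_jx_j\kappa^j$ for $\kappa\in\F_{2^H}$. This field can be constructed in deterministic polynomial time~\cite{shoup}. Two distinct strings have the same hash for $O(1)$ values of $\kappa$.

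A message is a pair $m=(x,\kappa)$. Its length is at least $K_2\ge(1-\delta-\xi-7\eta)n\log n$, as required. Its codeword $c\in\cH$ encodes $(\kappa,h_\kappa(x))$ in the first layer and $x$ in the second. The encoder outputs $\pi(c,s)$ for the first seed $s$ that makes $(c,s)$ balanced. Such a seed exists by Lemma~\ref{lem:common}(c).

Let $z(x,s)\in(\F_2^a)^n$ be the second layer of the word $(y_i)$. It does not depend on $\kappa$. Call $x'\ne x$ a \emph{rival} of $x$ if $g(z(x,s),z(x',s))\le\delta_0n$ for some seed $s$. Call $(x,\kappa)$ \emph{good} if $h_\kappa(x')\ne h_\kappa(x)$ for every rival $x'$. We have $n/2^a\le2n^{\xi+3\eta}$. So Lemma~\ref{lem:average}, applied to each seed, bounds the fraction of messages that are not good by
\[
2^{-H}\cdot2^{O(n)}\,n^{(\eta+(\xi+3\eta)\delta_0)n}.
\]
Since $H\ge\frac12(1-2\delta_0-\eta)\xi\,n\log n-O(n)$, this is $n^{-\Omega(n)}$ by~\eqref{eq:quarter}.

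Let $m=(x,\kappa)$ be good and let $m'=(x',\kappa')\ne m$. If the encoder gives them different seeds, then Lemma~\ref{lem:common}(a) applies. Suppose that it gives both the seed $s$, and let $w,w'$ be their words. If the first layers differ, then $|T|>2\delta_0n$, and so $g(w,w')>\delta_0n$. Otherwise $\kappa'=\kappa$, $x'\ne x$ and $h_\kappa(x')=h_\kappa(x)$, so $x'$ is not a rival of $x$. The pairs $(w,w')$ and $(z(x,s),z(x',s))$ then have the same set $T$, and every circuit of the first pair is a circuit of the second. Again $g(w,w')>\delta_0n$. In all cases $d_C(\Enc(m),\Enc(m'))>\delta n$.

The decoder runs Lemma~\ref{lem:common}(b) and reads a candidate message from each listed pair. It outputs a candidate whose encoding is within distance $\delta n/2$ of $\tau$. If $d_C(\Enc(m),\tau)\le\delta n/2$, then $m$ is such a candidate, and the triangle inequality excludes all others. This proves Theorem~\ref{thm:most}.

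\subsection{Proof of Theorem \ref{thm:all}}

We need a condition on the seed that the encoder can test. We use layers of decreasing Hamming distance, in the spirit of multilevel concatenation~\cite{bz}. If two codewords first differ in layer $j$, their agreement in the earlier layers will exclude almost all circuits of length at most $j$.

Choose an integer $J\ge2/\eps$, and then $\eta\le\min(\eps/16,\,1/(4J+4))$. Put
\[
b_1=0,\qquad b_j=\lceil(1-1/j+\eta)\log n\rceil\quad(2\le j\le J),\qquad b_{J+1}=b .
\]
For $1\le j\le J$, layer $j$ consists of the bits $b_j+1,\dots,b_{j+1}$ and has $\rho_j=(\delta+3\eta)(j+1)/j$. Its width is at least $(\log n)/(j(j+1))-2$. Its rate is at least $(1-\delta(j+1)/j)_+-7\eta$. So the dimension $K$ of $\cH$ satisfies
\[
\frac{K}{n\log n}\ge\sum_{j=1}^J\left(\frac1{j(j+1)}-\frac\delta{j^2}\right)_+-7\eta-o(1)
\ge R(\delta)-\frac1J-8\eta\ge R(\delta)-\eps .
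\]

Use the $J$-wise independent table. Let $V_j\subseteq\F_q$ be the set of elements whose first $b_j$ bits vanish, so that $V_1\supseteq V_2\supseteq\dots\supseteq V_J$. A \emph{ring} of $(c,s)$ is a cyclic sequence of distinct positions $i_1,\dots,i_\ell$, with $2\le\ell\le J$, such that
\[
0\ne y_{i_{r+1}}-y_{i_r}\in\alpha_{s,i_r}V_\ell\qquad\text{for all } r.
\]
This definition involves only one codeword, and the rings can be counted in time $n^{O(J)}$.

\begin{lemma}\label{lem:rings}
For every $c\in\cH$ there is a seed $s$ such that $(c,s)$ is balanced and has at most $\eta n$ rings.
\end{lemma}
\begin{IEEEproof}
Choose $s$ uniformly and fix $\ell\le J$ distinct positions. Condition on their values $y_i$. A nonzero element of $\F_q$ lies in $\alpha V_\ell$ for fewer than $|V_\ell|$ values of $\alpha$. So the positions form a ring with probability at most $(2|V_\ell|/q)^\ell$. The expected number of rings of length $\ell$ is therefore at most
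\[
n^\ell\bigl(2n^{-1+1/\ell-\eta}\bigr)^\ell=2^\ell n^{1-\eta\ell}.
\]
Together with Lemma~\ref{lem:common}(c), this shows that the excess plus the number of rings has expectation $o(n)$.
\end{IEEEproof}

The encoder maps $m$ to its codeword $c\in\cH$, finds the first seed $s$ as in Lemma~\ref{lem:rings}, and outputs $\pi(c,s)$.

Let $c\ne c'$ receive the same seed $s$, and let $j$ be the first layer in which they differ. Then $|T|>\rho_jn$, and $c'_i-c_i\in V_j$ for all $i$. A circuit of $(w(c,s),w(c',s))$ of length $\ell\le j$ satisfies
\[
0\ne y_{i_{r+1}}-y_{i_r}=\alpha_{s,i_r}(c'_{i_r}-c_{i_r})\in\alpha_{s,i_r}V_j\subseteq\alpha_{s,i_r}V_\ell .
\]
So it is a ring of $(c,s)$. Hence $\nu\le\eta n+|T|/(j+1)$, and
\[
g(w(c,s),w(c',s))\ge\frac{j}{j+1}|T|-\eta n>\delta_0n .
\]
By Lemma~\ref{lem:common}(a), the encodings of any two distinct messages are at distance greater than $\delta n$, whether or not their seeds agree. The decoder lists candidates by Lemma~\ref{lem:common}(b), re-encodes them, and outputs the one within distance $\delta n/2$ of $\tau$. This proves Theorem~\ref{thm:all}.

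\begin{remark}
We do not know how to test in polynomial time whether a pair is good in Theorem~\ref{thm:random}, or whether a message is good in Theorem~\ref{thm:most}. Such a test for Theorem~\ref{thm:random} would make its encoder deterministic, given the table. It remains open whether Theorem~\ref{thm:all} holds with $1-\delta$ in place of $R(\delta)$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{slepian} D.~Slepian, ``Permutation modulation,'' \emph{Proc. IEEE}, vol.~53, 1965.
\bibitem{jiang} A.~Jiang, R.~Mateescu, M.~Schwartz, and J.~Bruck, ``Rank modulation for flash memories,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{barg} A.~Barg and A.~Mazumdar, ``Codes in permutations and error correction for rank modulation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{mbz} A.~Mazumdar, A.~Barg, and G.~Z\'emor, ``Constructions of rank modulation codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
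\bibitem{fsm} F.~Farnoud, V.~Skachek, and O.~Milenkovic, ``Error-correction in flash memories via codes in the Ulam metric,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013; arXiv:1202.0932.
\bibitem{ghk} E.~Goldenberg, M.~Habib, and Karthik C.~S., ``Explicit good codes approaching distance 1 in Ulam metric,'' arXiv:2401.17235, 2024.
\bibitem{nguyen} T.~Nguyen, ``Improving the Gilbert-Varshamov bound for permutation codes in the Cayley metric and Kendall $\tau$-metric,'' arXiv:2404.15126, 2024.
\bibitem{abiad} A.~Abiad, D.~Jaramillo-Velez, K.~D. Morris, and J.~Rosenthal, ``Permutation codes via spectral graph theory,'' arXiv:2611.14819, 2026.
\bibitem{yang} S.~Yang, C.~Schoeny, and L.~Dolecek, ``Theoretical bounds and constructions of codes in the generalized Cayley metric,'' arXiv:1803.04314, 2018.
\bibitem{diaconis} P.~Diaconis, \emph{Group Representations in Probability and Statistics}. IMS, 1988.
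\bibitem{gr} V.~Guruswami and A.~Rudra, ``Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{gw} V.~Guruswami and C.~Wang, ``Linear-algebraic list decoding for variants of Reed--Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{krsw} S.~Kopparty, N.~Ron-Zewi, S.~Saraf, and M.~Wootters, ``Improved decoding of folded Reed--Solomon and multiplicity codes,'' in \emph{Proc. FOCS}, 2018; arXiv:1805.01498.
\bibitem{ael} N.~Alon, J.~Edmonds, and M.~Luby, ``Linear time erasure codes with nearly optimal recovery,'' in \emph{Proc. FOCS}, 1995.
\bibitem{alon} N.~Alon, ``Explicit expanders of every degree and size,'' \emph{Combinatorica}, vol.~41, 2021.
\bibitem{amir} A.~Amir, T.~Hartman, O.~Kapah, A.~Levy, and E.~Porat, ``On the cost of interchange rearrangement in strings,'' \emph{SIAM J. Comput.}, vol.~39, 2009.
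\bibitem{thommesen} C.~Thommesen, ``The existence of binary linear concatenated codes with Reed--Solomon outer codes which asymptotically meet the Gilbert--Varshamov bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, 1983.
\bibitem{gi} V.~Guruswami and P.~Indyk, ``Efficiently decodable codes meeting Gilbert--Varshamov bound for low rates,'' in \emph{Proc. SODA}, 2004.
\bibitem{mcdiarmid} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, 1989.
\bibitem{langberg} M.~Langberg, ``Private codes or succinct random codes that are (almost) perfect,'' in \emph{Proc. FOCS}, 2004.
\bibitem{gs} V.~Guruswami and A.~Smith, ``Optimal rate code constructions for computationally simple channels,'' \emph{J. ACM}, vol.~63, 2016.
\bibitem{shoup} V.~Shoup, ``New algorithms for finding irreducible polynomials over finite fields,'' \emph{Math. Comp.}, vol.~54, 1990.
\end{thebibliography}

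\end{document}
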